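\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\title{How much must a data vendor report? Optimal validation summaries for Cox regression with AI-extracted covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vendor of AI-extracted clinical data checks $m$ records against a gold standard and releases a summary of the comparison. A researcher must use that summary to fit a Cox model with $p$ error-prone covariates. We determine how long the summary has to be. No fixed list of validation averages identifies the Cox coefficient, even when calibration is exactly linear and extraction is arbitrarily accurate. A slowly growing list of mixed moments does. For bounded covariates, it gives a consistent estimator and valid Wald intervals without a model for the error distribution. We then prove matching upper and lower bounds, over all encodings, on the length of a report that preserves the parametric rate up to a factor $m^{o(1)}$. For fixed $p$, the optimal length is of order $(\log m)^{p+1}/(\log\log m)^p$ bits. For $p=(\log m)^A$ with $A\ge1$, it is $m^{(A-1)/(A+1)+o(1)}$ bits. Once $p$ exceeds every power of $\log m$, the report must be almost as long as the validation data.
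\end{abstract}

\section{Introduction}

When covariates are extracted from clinical text by an AI system, the evidence about extraction error and the evidence about outcomes often belong to different parties. The vendor holds pairs of true and extracted covariates. The researcher holds extracted covariates and survival times. The vendor writes one validation report, before knowing which outcomes its customers will study.

Sondhi (2026) formalized this separation for the Cox model. He proposed a report consisting of a calibration slope matrix and a few related quantities, and derived a correction that is approximately unbiased when calibration is linear and extraction is accurate. The remaining bias does not shrink with the sample sizes, so the resulting intervals eventually lose coverage. He also suggested that reporting standards be built around the minimal validation summaries that suffice for valid inference. We take up the question this raises:
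\begin{quote}
\emph{What is the shortest report from which a researcher can estimate the true Cox coefficient at essentially the parametric rate, whatever the outcome and the distribution of the extraction errors?}
\end{quote}

We give three results. First, the answer is not a fixed table (Theorem~\ref{thm:finite}). For any finite list of validation averages, there are models with different hazard ratios that agree on every entry of the list and on the entire distribution of the researcher's data.

Second, a table that grows very slowly is enough (Theorem~\ref{thm:wald}). From mixed moments of degree less than $\log m$, the researcher obtains an asymptotically normal estimator whose standard errors account for both samples. The extraction errors may be large, heteroscedastic and correlated, and calibration may be nonlinear.

Third, our main result (Theorem~\ref{thm:main}) determines the optimal length of the report: up to a constant when $p$ is fixed, and with the exact exponent when $p$ grows. The lower bounds allow arbitrary randomized encodings and arbitrary estimators.

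Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:exact} states the assumptions and the first two theorems, Section~\ref{sec:length} states the third, and Section~\ref{sec:discussion} discusses consequences and limitations. The proofs are in Appendices~\ref{app:finite}--\ref{app:main}.

\subsection*{Generalizable Insights about Machine Learning in the Context of Healthcare}
\begin{enumerate}
\item Adding accuracy metrics to a checklist can reduce downstream bias, but no finite checklist of averages removes it for all error distributions.
\item For a few covariates, a short table of moments supports valid inference without access to paired records.
\item For many covariates, no short general-purpose report does so. Vendors must then release much more, or answer analysis-specific queries.
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{Measurement error in Cox models.}
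Regression calibration is approximate in the Cox model (Prentice, 1982; Wang et al., 1997), and the correction of Sondhi (2026) inherits its bias. Consistent methods typically assume additive or linear errors (Huang and Wang, 2000; Hu and Lin, 2002), or a model for the true covariates given their surrogates (Zucker, 2005). Methods for errors of arbitrary form use validation records linked to outcomes (Zhou and Pepe, 1995; Zucker et al., 2019). Recent prediction-powered survival methods likewise give the analyst labelled records (Xie et al., 2026; Zhuang et al., 2026).

\paragraph{Combining two samples.}
Our estimating equation is of the two-sample instrumental variable type (Angrist and Krueger, 1992). Lee and Sepanski (1995) used validation data in a related way for nonlinear regression, without an error model. Zhao et al.\ (2026) use external replicate measurements and deconvolution. These papers do not ask how much of the auxiliary sample must be communicated.

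\paragraph{Polynomial summaries and sketching.}
Huggins et al.\ (2017) use polynomial moments as approximate sufficient statistics. The technically closest work is Chen et al.\ (2026), on streaming attention. They store low-order moments together with a small subset of the data for the Taylor remainder, and prove nearly matching space bounds in polylogarithmic dimension. We borrow that design for growing $p$. Our lower bounds reduce from the index problem (Kremer et al., 1999), as is usual in sketching, and the order for fixed $p$ is the one familiar from the entropy of entire functions (Kolmogorov and Tikhomirov, 1959).

A sketching lower bound does not by itself apply to our problem. The researcher needs only a regression coefficient, and has a second sample that carries information about the extraction errors. We must construct errors whose effect on the whole survival distribution imitates a change in the coefficient.

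\section{Exact Correction from Summary Statistics}\label{sec:exact}

\subsection{Setup and Notation}\label{sec:setup}

Let $X$ and $X^*$ be the true and extracted covariate vectors, with joint law $P$. The event time is $T$ and the censoring time is $T^{\rm c}$. Follow-up ends at time $1$, so the observed outcomes are $Y=\min(T,T^{\rm c},1)$ and $\Delta=\ind\{T\le\min(T^{\rm c},1)\}$. Write $F$ for the distribution function of $T$, $\|\cdot\|$ for the Euclidean norm, and $v^{\otimes2}=vv^\top$.

\paragraph{Vendor/researcher separation.}
The vendor has $m$ independent draws from $P$ and no outcomes. Independently, the researcher has $n$ independent copies of $(X^*,Y,\Delta)$. The expected number of observed events is $D=n\Prob(\Delta=1)$.

\paragraph{Working assumptions.}
Fix $b\ge2$, $L\ge1$ and $c_0\in(0,1]$, and let $\mathcal B=\{\beta\in\R^p:\|\beta\|_1\le b\}$. A subscript $(\beta,\lambda)$ on a moment means that $P$ is reweighted in proportion to
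\[
\omega=\exp(\beta^\top X-\lambda e^{\beta^\top X}).
\]
This gives the covariate law of subjects who fail when the cumulative baseline hazard is $\lambda$.
\begin{enumerate}
\item[(B1)] \emph{Cox model with non-differential error.} $X,X^*\in[-1,1]^p$. Given $(X,X^*)$, the hazard of $T$ is $\lambda_0(t)e^{\beta_0^\top X}$, where $\beta_0\in\mathcal B$ and $\Lambda_0(t)=\int_0^t\lambda_0$ satisfies $\Lambda_0(1)\le L$.
\item[(B2)] \emph{Censoring.} $T^{\rm c}$ is independent of $(T,X,X^*)$, and $\Prob(T^{\rm c}\ge1)\ge c_0$.
\item[(B3)] \emph{Informative extraction.} For some matrix $H$ of operator norm at most one,
\[
v^\top H\,\Cov_{\beta,\lambda}(X^*,X)\,v\ge\kappa\|v\|^2
\qquad(v\in\R^p,\ \beta\in\mathcal B,\ 0\le\lambda\le Le^{2b}).
\]
\end{enumerate}
Put $\Omega=\exp(2b+Le^{3b})$. We fix $0<\kappa\le1/(18\Omega)$; decreasing $\kappa$ only enlarges the model. Neither party needs to know $H$.

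Assumption (B3) involves no outcomes. The reweighting has density between $1/\Omega$ and $\Omega$, so it changes variances by at most a factor $\Omega$. This gives two sufficient conditions.

If $\E[X^*\mid X]=a+\Gamma X$, with $\Gamma$ and $\Var(X)$ nonsingular, then $\Cov_{\beta,\lambda}(X^*,X)=\Gamma\Var_{\beta,\lambda}(X)$. Thus (B3) holds for some $\kappa$, with $H$ proportional to $\Gamma^{-1}$. This covers conditionally unbiased errors of any size and dependence. It also covers binary covariates whose sensitivity and specificity are constants summing to more than one.

Without any structure on the errors, the Cauchy--Schwarz inequality gives (B3) with $H=I$ whenever
\begin{equation}\label{eq:small}
\Var(X^*)\succeq I/9,\qquad \Var(X-X^*)\preceq\sigma^2I,\qquad \sigma\le1/(6\Omega).
\end{equation}

\subsection{Fixed Lists of Summary Statistics}

Calibration slopes, residual covariances, confusion matrices, $F_1$ scores and mean absolute errors are all functions of finitely many validation averages. Such a list fails even when its population values are known exactly.

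\begin{theorem}[No finite list identifies the coefficient]\label{thm:finite}
Let $p,d\ge1$ and $\sigma>0$, and let $\phi:[-1,1]^{2p}\to\R^d$ be bounded and measurable. There is a family of models satisfying (B1)--(B3), with $\beta_0=a\be_1$ and $a$ ranging over a nonempty open interval, such that:
\begin{enumerate}
\item[(i)] $\|X-X^*\|\le\sigma$, and $\E[X\mid X^*]$ is affine with nonsingular slope;
\item[(ii)] $\E\phi(X,X^*)$ does not depend on $a$;
\item[(iii)] the law of $(X^*,Y,\Delta)$ does not depend on $a$, and follows a Cox model in $X^*$ exactly.
\end{enumerate}
\end{theorem}

These models satisfy the working assumptions of Sondhi (2026). No better use of his report, and no finite extension of it by further averages, can therefore give a consistent estimator under those assumptions. By (i) and (iii), neither a calibration check nor a proportional hazards test would reveal the difficulty.

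\subsection{The Moment Report and the Corrected Estimator}

Let $Z=(1,X^{*\top})^\top$ and $h_\lambda(z)=\{1-\exp(-\lambda e^z)\}/\lambda$, with $h_0(z)=e^z$. Define
\[
\Psi(\beta,\lambda)=\E[Zh_\lambda(\beta^\top X)]=\begin{pmatrix}\Psi_0\\ \Psi_1\end{pmatrix},
\qquad G(\beta,\lambda)=(\lambda\Psi_0,\ \Psi_1/\Psi_0),
\]
where $\Psi_0$ is scalar. By (B1), whenever $F(t)>0$,
\begin{equation}\label{eq:identity}
G(\beta_0,\Lambda_0(t))=\bigl(F(t),\ \E[X^*\mid T\le t]\bigr).
\end{equation}
The function $G$ depends only on the law sampled by the vendor, and the researcher can estimate the right side.

\paragraph{Vendor computation.}
The \emph{$(K,s)$-report} consists of the matrices
\[
M_\alpha=\frac1m\sum_{i=1}^m Z_i^{\otimes2}\prod_{j=1}^pX_{ij}^{\alpha_j},
\qquad \alpha\in\mathbb N_0^p,\quad \alpha_1+\dots+\alpha_p\le K,
\]
and the first $s$ validation records. All entries are rounded to multiples of $m^{-2}$. Its length in bits is
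\begin{equation}\label{eq:length}
O\Bigl(\Bigl\{p^2\tbinom{p+K}{K}+ps\Bigr\}\log m\Bigr).
\end{equation}
Table~\ref{tab:report} lists our choices of $K$ and $s$. Throughout, $\ell=\log m/\log\log m$.

\begin{table}[ht]
\centering
\caption{What the vendor reports. For growing $p$, $A=\lim\log p/\log\log m$.}\label{tab:report}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Purpose}&\textbf{Degree $K$}&\textbf{Records $s$}\\
\midrule
Wald inference, fixed $p$&$\lceil\log m/\log\log\log m\rceil$&$0$\\
Shortest report, fixed $p$ or $A\le1$&$\lceil\ell\rceil$&$0$\\
Shortest report, $1<A<\infty$&$\lceil\ell/(A+1)\rceil$&$\lceil m^{(A-1)/(A+1)}\rceil$\\
Shortest report, $A=\infty$&$0$&$m$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Researcher computation.}
Let a superscript $[K]$ denote the Taylor polynomial of degree $K$ at $z=0$. Let $P_k$ denote the average over the first $k$ validation records, with $P_0=0$. By the multinomial theorem, the report determines
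\[
\hat\Psi(\beta,\lambda)=P_m\bigl[Zh_\lambda^{[K]}(\beta^\top X)\bigr]+P_s\bigl[Z(h_\lambda-h_\lambda^{[K]})(\beta^\top X)\bigr],
\]
which is always evaluated from the rounded entries. Define $\hat G$ from $\hat\Psi$ as $G$ is defined from $\Psi$, bounding the denominator below by $\frac12\min\{h_\lambda(z):|z|\le b,\ 0\le\lambda\le L\}$.

Let $\hat F$ be the Kaplan--Meier estimator of $F$. Let $w_i$ be its jump at $Y_i$ if $\Delta_i=1$, and zero otherwise. For a cutoff $\hat t\le1$ depending only on the pairs $(Y_i,\Delta_i)$, put
\[
\hat q=\hat F(\hat t),\qquad \hat\mu=\hat q^{-1}\sum_{Y_i\le\hat t}w_iX_i^*.
\]
For a bound $\bar\lambda\le L$, the corrected estimator is any measurable choice of
\begin{equation}\label{eq:est}
(\hat\beta,\hat\lambda)\in\operatorname*{argmin}_{\beta\in\mathcal B,\ 0\le\lambda\le\bar\lambda}\bigl\|\hat G(\beta,\lambda)-(\hat q,\hat\mu)\bigr\|.
\end{equation}
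If $\hat q=0$, set $\hat\beta=0$.

\subsection{Confidence Intervals}

Take $\hat t=1$, $\bar\lambda=L$ and $s=0$. Let $\hat\theta=\sum_iw_iZ_i$, and let $\hat J$ be the Jacobian of $(\beta,\lambda)\mapsto\lambda\hat\Psi(\beta,\lambda)$ at $(\hat\beta,\hat\lambda)$. The study and the validation sample contribute the variances
\begin{align*}
\hat\Sigma_1&=\sum_iw_i^2\Bigl\{Z_i-\frac{\sum_{Y_k>Y_i}w_kZ_k}{1-\hat F(Y_i)}\Bigr\}^{\otimes2},\\
\hat\Sigma_2&=\frac1m\Bigl\{\hat\lambda^2P_m\bigl[Z^{\otimes2}(h_{\hat\lambda}^2)^{[K]}(\hat\beta^\top X)\bigr]-\hat\theta^{\otimes2}\Bigr\}.
\end{align*}
The researcher can compute both. Let $\hat V$ be the leading $p\times p$ block of $\hat J^{-1}(\hat\Sigma_1+\hat\Sigma_2)\hat J^{-\top}$.

\begin{theorem}[Valid inference from moments]\label{thm:wald}
Fix a model satisfying (B1)--(B3), with $\|\beta_0\|_1<b$ and $0<\Lambda_0(1)<L$. Let $K\ge\log m/\log\log\log m$. As $n,m\to\infty$ at any relative rate, $\hat\beta-\beta_0=O_P(n^{-1/2}+m^{-1/2})$, and for every $v\ne0$,
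\[
\frac{v^\top(\hat\beta-\beta_0)}{(v^\top\hat Vv)^{1/2}}\ \longrightarrow\ N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

The same report gives consistency when censoring depends on the unobserved true covariates.

\begin{corollary}\label{cor:cens}
In Theorem~\ref{thm:wald}, replace (B2) by the conditions that $T^{\rm c}\perp T\mid(X,X^*)$, that $\Prob(T^{\rm c}<t\mid X,X^*)\le Ct$ for some constant $C$, and that $\lambda_0$ lies between two positive constants. If $\hat t$ is the time of the $\lceil n^{2/3}\rceil$th observed event, then $\hat\beta-\beta_0=O_P(n^{-1/3}+m^{-1/2})$.
\end{corollary}

\section{The Shortest Adequate Report}\label{sec:length}

A \emph{protocol} specifies, for each $m$, a map from the validation sample to a binary string of a given length, and an estimator based on that string and the study data. Both may be randomized, with shared randomness, and there is no computational restriction. We call the protocol \emph{adequate} if there is a sequence $\rho_m=m^{o(1)}$ such that, for all large $m$,
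\begin{equation}\label{eq:adequate}
\Prob\bigl\{\|\hat\beta-\beta_0\|>\rho_m(D^{-1/2}+m^{-1/2})\bigr\}\le\tfrac1{10}
\end{equation}
for every $n$ and every model satisfying (B1)--(B3). The uniformity expresses that one report must serve every downstream study.

\begin{theorem}[Optimal report length]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p$ be fixed. There are constants $0<c<C$ such that, for all large $m$, some adequate protocol uses at most $C\ell^p\log m$ bits, and every adequate protocol uses at least $c\,\ell^p\log m$ bits. The optimal length is therefore
\[
\Theta\!\left(\frac{(\log m)^{p+1}}{(\log\log m)^p}\right).
\]
\item[(b)] Let $p=m^{o(1)}$ and $\log p/\log\log m\to A\in[0,\infty]$. Some adequate protocol uses at most $m^{\psi(A)+o(1)}$ bits, and every adequate protocol uses at least $m^{\psi(A)-o(1)}$ bits, where
\[
\psi(A)=\max\Bigl\{0,\frac{A-1}{A+1}\Bigr\},\qquad\psi(\infty)=1.
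\]
\end{enumerate}
The upper bounds are attained by the reports in Table~\ref{tab:report} with the estimator \eqref{eq:est}.
\end{theorem}

The lower bounds use extraction errors that look harmless. For an arbitrarily small fixed $\sigma$, all the hard models have $\E[X\mid X^*]=X^*$, and $X-X^*$ is uniform on $[-\sigma,\sigma]^p$. The bound in (a) needs only studies with $n=m^2$ subjects and of order $m$ events. For $A>1$, the bound in (b) needs only $n=m$ subjects and the known baseline hazard $\lambda_0\equiv1$. In both cases it is enough to require \eqref{eq:adequate} for the first coefficient.

For fixed $p$, the report of Theorem~\ref{thm:wald} is longer than the optimum by at most a power of $\log\log m$.

\section{Discussion}\label{sec:discussion}

For a small set of covariates, the matrices $M_\alpha$ provide a reporting standard with a coverage guarantee. The matrices of degree at most two already determine the calibration slope and residual covariance. The higher degrees are what allow the remaining bias to be removed.

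For many covariates, Theorem~\ref{thm:main} limits every possible reporting standard. The cost comes from the direction of communication. If the researcher may instead send $(\hat q,\hat\mu)$ to the vendor, the vendor can compute \eqref{eq:est} from its own records. This attains \eqref{eq:adequate} with $O(p\log m)$ bits in each direction, even when a report written in advance needs $m^{1-o(1)}$ bits.

\paragraph{Limitations.}
We assume bounded covariates, accurate outcomes, and a validation sample drawn from the study population. The Wald intervals require independent censoring, and we do not claim that the estimator is efficient. The exponent in Theorem~\ref{thm:main}(b) is proved for the $\ell_1$ constraint on $\beta_0$, which keeps relative risks bounded as $p$ grows. The lower bound in (a) uses a rare outcome; we have not determined the optimal length for fixed $p$ when only common outcomes must be served. Finally, the results are asymptotic and their constants are conservative. Choosing $K$ at realistic sample sizes needs numerical study, which we have not carried out.

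\section*{References}
{\small
Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. \emph{JASA} 87, 328--336.

Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.

Chen, J. Y., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E. and Prokhorov, B. (2026). Towards tight bounds for streaming attention. arXiv:2606.07205.

Hu, C. and Lin, D. Y. (2002). Cox regression with covariate measurement error. \emph{Scand. J. Statist.} 29, 637--655.

Huang, Y. and Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: a nonparametric-correction approach. \emph{JASA} 95, 1209--1219.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS} 30.

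Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.

Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. \emph{Comput. Complexity} 8, 21--49.

Lee, L.-F. and Sepanski, J. H. (1995). Estimation of linear and nonlinear errors-in-variables models using validation data. \emph{JASA} 90, 130--140.

Prentice, R. L. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. \emph{Biometrika} 69, 331--342.

Sondhi, A. (2026). Bias-corrected Cox regression with AI-extracted covariates via calibration summary statistics. arXiv:2607.25868.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, C. Y., Hsu, L., Feng, Z. D. and Prentice, R. L. (1997). Regression calibration in failure time regression. \emph{Biometrics} 53, 131--145.

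Xie, X., Simpson, K. F., Jang, H., Walunas, T. L. and Zhao, L. (2026). Multivariate augmented prediction-powered survival inference for EHR association studies with limited chart review. arXiv:2610.34749.

Zhao, H., Liu, M. and Wang, T. (2026). Data fusion for errors-in-variables. arXiv:2610.07048.

Zhou, H. and Pepe, M. S. (1995). Auxiliary covariate data in failure time regression. \emph{Biometrika} 82, 139--149.

Zhuang, Z., Zhao, J. and Li, G. (2026). Robust and safe prediction-assisted inference for Cox regression with right-censored data. arXiv:2612.25481.

Zucker, D. M. (2005). A pseudo-partial likelihood method for semiparametric survival regression with covariate errors. \emph{JASA} 100, 1264--1277.

Zucker, D. M., Zhou, X., Liao, X., Li, Y. and Spiegelman, D. (2019). A modified partial likelihood score method for Cox regression with covariate error under the internal validation design. \emph{Biometrics} 75, 414--427.
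\par}

\appendix

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\emph{Step 1: An infinite-dimensional family with one study distribution.}
We may assume $\sigma\le1/(6\Omega)$. Let $X_1^*$ be uniform on $\{0,\log2\}$. For $j\ge2$, let $X_j=X_j^*$ be uniform on $\{\pm1/2\}$, independently of everything else. Let $\nu$ be a smooth density with compact support in $I=(1-\delta,1+\delta)$, and draw $U_1,U_2$ independently from $\nu$. Set
\[
X_1=\begin{cases}a^{-1}\log U_1,&X_1^*=0,\\ a^{-1}\log(U_1+U_2),&X_1^*=\log2.\end{cases}
\]
In the two cases, $X_1$ lies in $I_0(a)=a^{-1}\log I$ and $I_1(a)=a^{-1}\log(2I)$, respectively. Fix a small $\delta$, and restrict $a$ to a small open interval around $1$. Then $|X_1-X_1^*|\le\sigma$, and all the intervals $I_1(a)$ contain a common neighbourhood of $\log2$. Because $X_1^*$ is binary, (i) holds, and \eqref{eq:small} gives (B3).

Take $\beta_0=a\be_1$ and $T^{\rm c}=1$, and define $\Lambda_0$ by $\E e^{-\Lambda_0(t)U_1}=e^{-t/2}$. This function is smooth and increasing, and $\Lambda_0(1)\le1$ because $U_1\ge1/2$. The survival function given $X^*$ is $e^{-t/2}$ when $X_1^*=0$, and its square when $X_1^*=\log2$. This proves (iii) for all $a$ and $\nu$.

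Integrating out the other coordinates, we can write $\E\phi$ as
\[
\Phi(a,\nu)=\tfrac12\int\phi_0(a^{-1}\log u)\,\nu(u)\,du+\tfrac12\int\phi_1(a^{-1}\log u)\,(\nu*\nu)(u)\,du,
\]
with bounded functions $\phi_0,\phi_1$. It remains to vary $a$ while holding $\Phi$ fixed.

\emph{Step 2: Choice of a base coefficient.}
Let $\mathcal D=\{f\in C_c^\infty(I):\int f=0\}$. For $v\in\R^d$, define a symmetric bilinear form on $\mathcal D$ by
\[
B_v(f,g)=\int c_v(u)(f*g)(u)\,du,\qquad c_v(u)=v^\top\phi_1(a^{-1}\log u).
\]
Suppose $B_v$ has finite rank $r$. Fix $u_0\in I$ and mollifiers $k_\epsilon$ centred at $u_0$. Some combination of $k_\epsilon',\dots,k_\epsilon^{(r+1)}$, with a coefficient vector of norm one, lies in the kernel of $B_v$. Letting $\epsilon\to0$ along a subsequence gives a nonzero polynomial $\pi$ with
\[
\int c_v(u)\,\{\pi(\partial)f\}(u-u_0)\,du=0\qquad(f\in\mathcal D).
\]
The space $\mathcal D$ consists of the derivatives of test functions. Hence $c_v$ solves a nontrivial constant-coefficient differential equation on $I+u_0$ in the sense of distributions, and it agrees there almost everywhere with an entire function. The intervals $I+u_0$ overlap pairwise and cover $2I$, so one entire function serves on all of $2I$. Thus
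\begin{equation}\label{eq:entire}
v^\top\phi_1(x)=\sum_{k\ge0}\gamma_ke^{kax}\quad\text{a.e.\ on }I_1(a),
\end{equation}
where the series converges absolutely for every complex $x$.

We claim that for some $a$, the form $B_v$ has infinite rank whenever $v^\top\phi_1$ is not a.e.\ constant on $I_1(a)$. Otherwise, choose $a_0,\dots,a_d$ with pairwise irrational ratios, and vectors $v_0,\dots,v_d$ giving nonconstant series \eqref{eq:entire} with coefficients $\gamma_{ik}$. There is a nontrivial relation $\sum_it_iv_i=0$. Then $\sum_{i,k}t_i\gamma_{ik}e^{ka_ix}$ vanishes near $\log2$, and hence on the imaginary axis. The frequencies $ka_i$ with $k\ge1$ are distinct. Averaging along that axis against each frequency gives $t_i\gamma_{ik}=0$ for all $k\ge1$, a contradiction. Fix such a coefficient and call it $a_*$.

\emph{Step 3: Choice of a base density.}
Let $V_1$ be the space of $v$ for which $v^\top\phi_1$ is a.e.\ constant on $I_1(a_*)$. Let $V_0\subset V_1$ consist of those $v$ for which $v^\top\phi_0$ is also a.e.\ constant on $I_0(a_*)$. Note that $B_v=0$ for $v\in V_1$.

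Rank is lower semicontinuous and the unit sphere of $V_1^\perp$ is compact. By Step 2, there is therefore a finite-dimensional $\mathcal E\subset\mathcal D$ on which $B_v$ has rank greater than $d$ for every $v\notin V_1$. Enlarge $\mathcal E$ so that $f\mapsto\int v^\top\phi_0(a_*^{-1}\log u)f(u)\,du$ is nonzero on $\mathcal E$ for every $v\in V_1\setminus V_0$. Choose a smooth density $\nu_0$, compactly supported in $I$, that is bounded away from zero on the supports of the functions in $\mathcal E$. Then $\nu_0+g$ is a density for all small $g\in\mathcal E$.

The derivative of $g\mapsto v^\top\Phi(a_*,\nu_0+g)$ in the direction $f$ is $l_v(f)+B_v(g,f)$, where $l_v(f)$ is linear in each of $v$ and $f$. For $v\in V_1\setminus V_0$, this derivative is a nonzero functional of $f$ at every $g$. For $v\notin V_1$, the set of $g$ at which it vanishes on $\mathcal E$ is empty or is an affine subspace of codimension greater than $d$. The set of such pairs $(v,g)$ is semialgebraic, so its dimension is less than $\dim\mathcal E$. Its projection onto $\mathcal E$ has empty interior. We can thus choose a small $g_*$ at which the differential of $g\mapsto\Phi(a_*,\nu_0+g)$ maps $\mathcal E$ onto $V_0^\perp$.

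\emph{Step 4: Moving the coefficient.}
The substitution $u=e^{ax}$ shows that $\Phi(a,\nu_0+g)$ is smooth in $(a,g)$. By the implicit function theorem, for every $a$ near $a_*$ there is $g(a)$ near $g_*$ that keeps the projection of $\Phi$ onto $V_0^\perp$ fixed. For such $a$, the two conditional supports of $X_1$ remain inside $I_0(a_*)$ and $I_1(a_*)$, so the projection onto $V_0$ is fixed as well. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:wald}}\label{app:wald}

\paragraph{Conventions.}
The three lemmas below allow $p$ to grow and are also used for Theorem~\ref{thm:main}. Positive constants $c,C$ depend only on $b,L,c_0,\kappa$. We write $x\lesssim y$ for $x\le Cp^Cy$. We write $x\lesssim_Py$ if this holds with a further factor that is bounded in probability, uniformly over the model.

\begin{lemma}[Global stability]\label{lem:stable}
For $\beta,\beta'\in\mathcal B$ and $\lambda,\lambda'\in[0,L]$,
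\[
\|\beta-\beta'\|+|\lambda-\lambda'|\lesssim\|G(\beta,\lambda)-G(\beta',\lambda')\|.
\]
\end{lemma}

\begin{proof}
The first coordinate of $G$ is $\E[1-\exp(-\lambda e^{\beta^\top X})]$. Its derivative in $\lambda$ is $\E\omega$, which lies in $[c,C]$ for $\lambda\le Le^{2b}$. The coordinate is at most $\bar q=1-\exp(-Le^b)$ when $\lambda\le L$, and at least $\bar q$ when $\lambda=Le^{2b}$. So for every $\beta\in\mathcal B$ it takes each value $q\in[0,\bar q]$ at a unique $\lambda(\beta,q)\in[0,Le^{2b}]$.

At this value of $\lambda$, put $\mu(\beta,q)=\Psi_1/\Psi_0$ and $g(\beta,q)=\E_{\beta,\lambda}X^*$. Implicit differentiation gives $\partial_q\lambda=1/\E\omega$ and $\nabla_\beta\lambda=-\lambda\E_{\beta,\lambda}X$. Differentiating $q\mu=\E[X^*\{1-\exp(-\lambda e^{\beta^\top X})\}]$ then gives
\begin{equation}\label{eq:mu}
\mu(\beta,q)=\int_0^1g(\beta,uq)\,du,\qquad
\frac{\partial\mu}{\partial\beta^\top}=\frac{\E\omega}{\Psi_0}\Cov_{\beta,\lambda}(X^*,X).
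\end{equation}
Both identities extend to $q=0$ by continuity. Since the covariates are bounded, $g$ and $\mu$ are Lipschitz in $q$ with constant $C\sqrt p$. Integrating the second identity along a segment and using (B3), we get
\[
(\beta-\beta')^\top H\{\mu(\beta,q)-\mu(\beta',q)\}\ge c\|\beta-\beta'\|^2.
\]
Hence $\|\beta-\beta'\|\lesssim\|\mu(\beta,q)-\mu(\beta',q')\|+|q-q'|$. Finally, $\lambda(\beta,q)$ is Lipschitz with constant $C\sqrt p$.
\end{proof}

Lemma~\ref{lem:stable} and the definition \eqref{eq:est} imply that, for every $\lambda\in[0,\bar\lambda]$,
\begin{equation}\label{eq:basic}
\|\hat\beta-\beta_0\|+|\hat\lambda-\lambda|\lesssim
\sup_{\mathcal B\times[0,\bar\lambda]}\|\hat G-G\|+\|(\hat q,\hat\mu)-G(\beta_0,\lambda)\|.
\end{equation}

\begin{lemma}[Error of the report]\label{lem:report}
For $R\ge4b$, put $\vartheta=\exp(2R+\bar\lambda e^R)(2b/R)^{K+1}$. Then
\[
\sup_{\mathcal B\times[0,\bar\lambda]}\|\hat G-G\|\lesssim_Pm^{-1/2}+\vartheta/\sqrt{\max(s,1)}.
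\]
\end{lemma}

\begin{proof}
We have $h_\lambda(z)=e^z\int_0^1\exp(-u\lambda e^z)\,du$. Thus $|h_\lambda|$ and $|\partial_\lambda h_\lambda|$ are at most $\exp(2R+\bar\lambda e^R)$ on the complex disc $|z|\le R$. By Cauchy's estimates, the remainder $r_\lambda=h_\lambda-h_\lambda^{[K]}$ and its $\lambda$-derivative are at most $2\vartheta$ on $|z|\le2b$. Its $z$-derivative is then at most $2\vartheta$ on $|z|\le b$.

Taking $R=4b$ also shows that the $k$th Taylor coefficient of $h_\lambda$, and its $\lambda$-derivative, are at most $C(4b)^{-k}$. So $h_\lambda^{[K]}$ is bounded and Lipschitz, uniformly in $K$. The absolute monomial coefficients of $(\beta^\top x)^k$ sum to at most $b^k$. Rounding therefore changes each coordinate of $\hat\Psi$ by at most $Cm^{-2}$.

Apart from rounding, $\hat\Psi-\Psi=(P_m-P)[Zh_\lambda^{[K]}]+(P_s-P)[Zr_\lambda]$. Each coordinate is indexed by the $p+1$ bounded parameters $(\beta,\lambda)$. The envelopes and the Lipschitz constants in the $\ell_1$ norm are $C$ for the first term and $C\vartheta$ for the second. The entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds the expected suprema by $C\sqrt{p/m}$ and $C\vartheta\sqrt{p/s}$. If $s=0$, the second term is at most $2\vartheta$ in each coordinate. The result follows because the denominator in $\hat G$ is bounded below.
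\end{proof}

\begin{lemma}[Error of the study summary]\label{lem:study}
Let $n_1\ge1$ be the number of observed events up to $\hat t$. As $n\to\infty$,
\[
\|(\hat q,\hat\mu)-G(\beta_0,\Lambda_0(\hat t))\|\lesssim_Pn_1^{-1/2},\qquad
\Lambda_0(\hat t)\le Cn_1/n+O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $S^{\rm c}$ be the censoring survival function. Bitouz\'e et al.\ (1999) prove that
\[
\Prob\{\sqrt n\,\|S^{\rm c}(\hat F-F)\|_\infty>x\}\le2.5\exp(-2x^2+C'x)
\]
for an absolute constant $C'$. By (B2) and the continuity of $F$, it follows that $\epsilon_n=\sup_{[0,1]}|\hat F-F|=O_P(n^{-1/2})$ uniformly. With probability at least $1-e^{-cn}$, at least $cn$ subjects remain at risk at time $1$. Every event then has $1/n\le w_i\le C/n$. The second claim follows, since $\Lambda_0(\hat t)\le CF(\hat t)\le C(\hat q+\epsilon_n)$.

Condition on all the pairs $(Y_i,\Delta_i)$. The $X_i^*$ are independent, and those with $\Delta_i=1$ have mean $g(\beta_0,F(Y_i))$. Each coordinate of $\hat\mu$ has conditional variance at most $C/n_1$. Its conditional mean is
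\[
\int_0^1g\bigl(\beta_0,F\{\hat F^{-1}(u\hat q)\}\bigr)\,du.
\]
Because $F$ is continuous, $|F\{\hat F^{-1}(u\hat q)\}-uF(\hat t)|\le2\epsilon_n$. By \eqref{eq:mu}, this mean is within $C\sqrt p\,\epsilon_n$ of $\mu(\beta_0,F(\hat t))$. As $n_1\le n$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
\emph{Step 1: Consistency.}
Take $R=\frac12\log\log m$ in Lemma~\ref{lem:report}. Then $\vartheta\le m^{-1+o(1)}$. Put $\lambda=\Lambda_0(1)$. By \eqref{eq:basic} and Lemma~\ref{lem:study}, $(\hat\beta,\hat\lambda)$ converges to $(\beta_0,\lambda)$ at the stated rate.

\emph{Step 2: Linearization.}
Put $\theta=\E[Z\ind\{T\le1\}]=\lambda\Psi(\beta_0,\lambda)$. The population Jacobian is $J=\E[\omega Z(\lambda X^\top,1)]$. If $J(x^\top,t)^\top=0$, then $\Cov_{\beta_0,\lambda}(X^*,X)x=0$. By (B3), $x=0$, and then $t=0$. Hence $J$ is nonsingular.

The uniform law of large numbers and the derivative bounds in the proof of Lemma~\ref{lem:report} show that $\hat\Psi\to\Psi$ in $C^1$, in probability. By the inverse function theorem, the minimum in \eqref{eq:est} is zero with probability tending to one. On that event $\hat\lambda\hat\Psi(\hat\beta,\hat\lambda)=\hat\theta$, so
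\begin{equation}\label{eq:linear}
\{J+o_P(1)\}\begin{pmatrix}\hat\beta-\beta_0\\ \hat\lambda-\lambda\end{pmatrix}
=(\hat\theta-\theta)-(P_m-P)[\lambda Zh_\lambda(\beta_0^\top X)]+o(m^{-1/2}).
\end{equation}

\emph{Step 3: The two limits.}
The validation term, multiplied by $\sqrt m$, is asymptotically normal with covariance $\Sigma_2=\Var\{\lambda Zh_\lambda(\beta_0^\top X)\}$. The Taylor polynomials of $h_\lambda^2$ converge uniformly, so $m\hat\Sigma_2\to\Sigma_2$ in probability.

For the study term, let $S=1-F$ and $y(t)=\Prob(Y\ge t)$. Let $dA(t)=\E[Z\Delta\ind\{Y\in dt\}]/y(t)$, with first coordinate $dA_0$. Using hats for empirical versions, we have $\theta=\int_0^1S\,dA$ and $\hat\theta=\int_0^1\hat S(t-)\,d\hat A(t)$, where $\hat S$ is the product integral of $-\hat A_0$. Integration and product integration are Hadamard differentiable on functions of uniformly bounded variation (van der Vaart and Wellner, 1996, Section 3.9), and $y(1)>0$. Hence
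\[
\hat\theta-\theta=\int_0^1S(t)\bigl\{d(\hat A-A)(t)-\bar Z(t)\,d(\hat A_0-A_0)(t)\bigr\}+o_P(n^{-1/2}),
\]
where $\bar Z(t)=\E[Z\ind\{t<T\le1\}]/S(t)$. The influence function is the integral of $S(t)\{Z-\bar Z(t)\}/y(t)$ against the compensated event process, with the mark $Z$ revealed at the event. Its covariance is
\[
\Sigma_1=\E\bigl[\Delta\{S(Y)/y(Y)\}^2\{Z-\bar Z(Y)\}^{\otimes2}\bigr].
\]
Since $nw_i=\Delta_i\hat S(Y_i-)/\hat y(Y_i)$, uniform consistency gives $n\hat\Sigma_1\to\Sigma_1$ in probability.

\emph{Step 4: Studentization.}
Let $a^\top=(v^\top,0)J^{-1}$. Then $\E[\omega\,a^\top Z]=0$, and $a^\top Z$ is not almost surely zero, so it takes both signs. As $h_\lambda>0$, this gives $a^\top\Sigma_2a>0$. The law of $Z$ given an event at any time is equivalent to its law under $P$, so also $a^\top\Sigma_1a>0$. The two terms in \eqref{eq:linear} are independent and $\hat J\to J$. The studentized limit follows, whatever the behaviour of $n/m$.
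\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cens}]
For small $t$, an event is observed by time $t$ with probability at least $ct$. Hence $\hat t=O_P(n^{-1/3})$. With probability tending to one, half the subjects are still at risk at $\hat t$. The event weights then lie in $[1/n,2/n]$, and $\hat q=O(n^{-1/3})$. Given an event at $t$, the covariates have $P$-density proportional to
\[
\omega\,\Prob(T^{\rm c}\ge t\mid X,X^*)=e^{\beta_0^\top X}\{1+O(t)\}.
\]
Conditioning as in Lemma~\ref{lem:study} gives $(\hat q,\hat\mu)=G(\beta_0,0)+O_P(n^{-1/3})$. Apply \eqref{eq:basic} with $\lambda=0$, and Lemma~\ref{lem:report}. Neither uses (B2).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper Bounds}

Let $n_1$ be the smaller of $\lceil ne^{-2\ell}\rceil$ and the number of observed events. Let $\hat t$ be the time of the $n_1$th event, and put $\bar\lambda=e^{-\ell}$. Both $e^\ell$ and $p$ are $m^{o(1)}$.

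If $D\le e^{6\ell}$, then \eqref{eq:adequate} is automatic for $\rho_m\ge2be^{3\ell}$. Suppose that $D>e^{6\ell}$. Since $n\ge D$, we have $n_1\ge De^{-2\ell}/2$ with probability tending to one. By Lemma~\ref{lem:study}, $\Lambda_0(\hat t)\le Ce^{-2\ell}+O_P(e^{-3\ell})$, which is below $\bar\lambda$ with probability tending to one.

Take $R=\ell$ and $K=\lceil\tau\ell\rceil$ in Lemma~\ref{lem:report}, for a fixed $\tau\ge0$. Then $\vartheta=m^{-\tau+o(1)}$. Using \eqref{eq:basic} with $\lambda=\Lambda_0(\hat t)$, we obtain
\[
\|\hat\beta-\beta_0\|\le m^{o(1)}\Bigl\{D^{-1/2}+m^{-1/2}+\frac{m^{-\tau}}{\sqrt{\max(s,1)}}\Bigr\}
\]
with probability tending to one, uniformly over the model. In each of the last three rows of Table~\ref{tab:report}, the last term in braces is at most $m^{-1/2}$. These reports are therefore adequate.

For fixed $p$, the length \eqref{eq:length} is $O(\ell^p\log m)$. For finite $A$,
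\[
\tbinom{p+K}{K}\le\{e(1+p/K)\}^K=m^{\tau\max(A-1,0)+o(1)}.
\]
The length is thus $m^{o(1)}$ when $A\le1$. When $A>1$ and $\tau=1/(A+1)$, the moments and the records both take at most $m^{\psi(A)+o(1)}$ bits. When $A=\infty$, the length is $m^{1+o(1)}$.

\subsection{Lower Bounds}

\emph{Step 1: The family of extraction errors.}
Fix $0<\sigma\le1/(6\Omega)$; constants may now depend on $\sigma$. Let $U$ be the uniform law on $[-\sigma,\sigma]^p$. Call $f$ \emph{admissible} if $\|f\|_\infty\le1/2$ and $f$ is orthogonal in $L^2(U)$ to all affine functions. Define $P_f$ as follows. The vector $X^*$ is uniform on $\{\pm1/2\}^p$, and we write $\xi=2X_1^*$. Given $X^*$, the error $X-X^*$ has density $1+\xi f$ with respect to $U$.

Then $\E[X\mid X^*]=X^*$, the marginal law of the error is $U$, and \eqref{eq:small} gives (B3). Put
\[
u(\beta)=\int e^{\beta^\top x}\,dU(x),\qquad r_f(\beta)=\frac1{u(\beta)}\int f(x)e^{\beta^\top x}\,dU(x).
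\]
We use the same notation in dimension one. If $f$ is a product of functions of single coordinates, then $r_f$ is the corresponding product.

Take $T^{\rm c}=1$, coefficient $\beta$, and a constant baseline hazard $\lambda$. Given $X^*=w$, the density of an observed event at $t\le1$ is
\begin{equation}\label{eq:series}
\sum_{j\ge1}\frac{(-t)^{j-1}}{(j-1)!}\,c_j(w),\qquad
c_j(w)=\lambda^je^{j\beta^\top w}u(j\beta)\{1+\xi r_f(j\beta)\}.
\end{equation}
Let $c_j^0$ be the coefficients of a \emph{reference model} with $f=0$, coefficient $\gamma\in\mathcal B$, and baseline hazard $\lambda_*=m/n\le1$. Put
\[
\varepsilon=\frac1{\lambda_*}\max_w\sum_{j\ge1}\frac{|c_j(w)-c_j^0(w)|}{(j-1)!}.
\]
The event densities of the two models differ by at most $\lambda_*\varepsilon$, and so do their probabilities of no event. In the reference model these quantities are at least $c\lambda_*$ and $c$, respectively. The chi-square divergence for one subject is thus at most $C\lambda_*\varepsilon^2$. By Pinsker's inequality, the two laws of the whole study have total variation distance at most $C\sqrt m\,\varepsilon$.

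\emph{Step 2: Reduction to recovering a string.}

\begin{lemma}\label{lem:index}
Let $\mathcal A$ be a set of $Q\ge2$ integers, and let $\mathcal Z\subset\mathcal A^N$ have at least $Q^N/2$ elements. Let $\delta\ge m^{-1/2+\eta}$ for a fixed $\eta>0$, and let $f_z$ be admissible for every $z\in\mathcal Z$. Suppose there are $n\ge m$ and $\gamma_1,\dots,\gamma_N\in\mathcal B$ with the following property. For each $z$ and $i$, the model with covariate law $P_{f_z}$, coefficient
\[
\beta_{z,i}=\gamma_i-\delta z_i\be_1\in\mathcal B,
\]
and some constant baseline hazard $\lambda\le L$ of order $m/n$ has $\varepsilon=o(m^{-1/2})$ relative to the reference model at $\gamma_i$, uniformly in $z$ and $i$. Then every adequate protocol uses at least $0.3N\log_2Q-1$ bits for large $m$.
\end{lemma}

\begin{proof}
Draw $z$ uniformly from $\mathcal Z$, and let the vendor report on a sample from $P_{f_z}$. To guess $z_i$, simulate a study from the reference model at $\gamma_i$, which requires no knowledge of $z$. Run the estimator on this study and the report, and round $\be_1^\top(\gamma_i-\hat\beta)/\delta$ to the nearest element of $\mathcal A$.

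By Step 1, the simulated study is within $o(1)$ in total variation of a real study with coefficient $\beta_{z,i}$ and $D\asymp m$. Since $\rho_mm^{-1/2}=o(\delta)$, the guess is wrong with probability at most $1/8$ for large $m$. By Fano's inequality, the entropy of $z_i$ given the report and the shared randomness is at most $0.55+\frac18\log_2Q\le0.7\log_2Q$. The entropy of $z$ is at least $N\log_2Q-1$. Subadditivity of entropy gives the result.
\end{proof}

\emph{Step 3: Prescribing exponential moments.}

\begin{lemma}\label{lem:interp}
Let $k\ge1$, $0<\nu\le1$ and $y_0,\dots,y_k\in[-1,1]$. There is an even function $\varphi$ on $[-\sigma,\sigma]$ with $r_\varphi(j\nu)=y_j$ for $0\le j\le k$ and $\|\varphi\|_\infty\le(C/\nu)^{2k}$.
\end{lemma}

\begin{proof}
Consider $g(x)=\sum_{|j|\le k}a_je^{j\nu x}=t^{-k}\pi(t)$, where $t=e^{\nu x}$ and $\pi$ is a polynomial of degree at most $2k$. The variable $t$ ranges over a subinterval of $[e^{-1},e]$ of length at least $2\sigma\nu$. Expand $\pi$ in the Legendre polynomials of this interval, normalized to have maximum one. Each coefficient is at most $4k+1$ times the average of $|\pi|$, and hence at most $C^k\|g\|_{L^1(U)}$. The absolute monomial coefficients of each of these Legendre polynomials sum to at most $(C/\nu)^{2k}$. Therefore
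\[
\sum_j|a_j|\le(C/\nu)^{2k}\|g\|_{L^1(U)}.
\]
Since $u(j\nu)\le e^k$, the functional $g\mapsto\sum_ja_jy_{|j|}u(j\nu)$ has norm at most $(C/\nu)^{2k}$, after enlarging $C$. By the Hahn--Banach theorem, it is represented by a function with this supremum bound. The even part of that function has the required properties.
\end{proof}

\emph{Step 4: Fixed dimension.}
Take $n=m^2$, so that $\lambda_*=1/m$. Put
\[
k=\lfloor\ell/(20p)\rfloor,\qquad\nu=1/(pk),\qquad\delta=m^{-0.45},\qquad\mathcal A=\{1,\dots,\lfloor m^{0.05}\rfloor\}.
\]
Index the coordinates of $z$ by $i\in\{1,\dots,k\}^p$, so that $N=k^p$, and let $\mathcal Z=\mathcal A^N$. Let $\gamma_i=\nu i$, which has $\|\gamma_i\|_1\le1$. Lemma~\ref{lem:interp} supplies even functions $\varphi_1,\dots,\varphi_k$ with $r_{\varphi_l}(j\nu)=\ind\{j=l\}$ for $0\le j\le k$. Define
\[
f_z(x)=\frac\delta2\sum_iz_i\prod_{l=1}^p\varphi_{i_l}(x_l).
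\]
This function is even and has mean zero, and
\[
\|f_z\|_\infty\le m^{-0.4}k^p(Cpk)^{2kp}\le m^{-0.3+o(1)}.
\]
It is therefore admissible.

Fix $z$ and $i$, and write $a=\delta z_i\le m^{-0.4}$ and $\beta=\gamma_i-a\be_1$. By construction, $r_{f_z}(\gamma_i)=a/2$. The derivative of $r_{f_z}$ in its first argument is a covariance of $f_z(x)$ with $x_1$, so it is at most $\|f_z\|_\infty$ in absolute value. Hence $r_{f_z}(\beta)=a/2+O(m^{-0.6})$. Choose $\lambda=\lambda_*u(\gamma_i)/u(\beta)$. By \eqref{eq:series},
\[
c_1/c_1^0=e^{-a\xi/2}\{1+\xi r_{f_z}(\beta)\}=1+O(m^{-0.6}).
\]
The terms with $j\ge2$ contribute $O(\lambda_*)=O(1/m)$ to $\varepsilon$. Thus $\varepsilon=o(m^{-1/2})$, and Lemma~\ref{lem:index} gives a lower bound of order $k^p\log m$. This proves (a).

\emph{Step 5: Growing dimension.}
For $A\le1$, only a nonempty report has to be shown necessary. This follows from Step 4 with $p=1$, after appending independent error-free coordinates, uniform on $\{\pm1/2\}$, with zero coefficients.

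Let $A>1$. Take $n=m$ and $\lambda=\lambda_*=1$. Events are now common, so many terms of \eqref{eq:series} must be matched. We reserve the second coordinate for that purpose.

Fix $\tau$ with $1/(A+1)<\tau<1/2$, and fix $0<\eta<1/4$ with $2\tau+3\eta<1$. Put
\[
k=\lfloor\tau\ell\rfloor,\qquad J=\lceil2\ell\rceil,\qquad N=\lfloor m^{1-2\tau-3\eta}\rfloor,\qquad\delta=m^{-1/2+\eta},\qquad\mathcal A=\{\pm1\}.
\]
Since $\tau(A-1)>1-2\tau$, we have $\binom{p-2}k\ge\{(p-2)/k\}^k\ge N$ for large $m$. Choose distinct $k$-element subsets $S_1,\dots,S_N$ of $\{3,\dots,p\}$, and set
\[
\gamma_i=\frac12\be_2+\frac1{2k}\sum_{l\in S_i}\be_l,\qquad
\chi_i(x)=\prod_{l\in S_i}\operatorname{sign}(x_l),\qquad
t_j=\tanh\frac{j\sigma}{4k}.
\]
In dimension one, $r_{\rm sign}(y)=\tanh(\sigma y/2)$. Each $S_{i'}$ with $i'\ne i$ contains a coordinate at which $\gamma_i$ vanishes. Consequently,
\[
r_{\chi_{i'}}(j\gamma_i)=t_j^k\,\ind\{i=i'\}.
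\]

Apply Lemma~\ref{lem:interp} with spacing $1/2$ and $y_0=0$ to obtain $\varphi$ with
\[
r_\varphi(j/2)=(j/J)(t_1/t_j)^k\quad(1\le j\le J),\qquad\|\varphi\|_\infty\le C^J=m^{o(1)}.
\]
Define
\[
f_z(x)=\frac{\delta J}{2t_1^k}\,\varphi(x_2)\sum_{i=1}^Nz_i\chi_i(x).
\]
Let $\mathcal Z$ be the set of $z$ with $\|\sum_iz_i\chi_i\|_\infty\le2\sqrt{Np}$. By Hoeffding's inequality and a union bound over sign patterns, its complement has proportion at most $2^{p+1}e^{-2p}\le1/2$. Also $t_1^{-k}\le(Ck)^k=m^{\tau+o(1)}$. For $z\in\mathcal Z$, therefore,
\[
\|f_z\|_\infty\le\delta\sqrt N\,m^{\tau+o(1)}\le m^{-\eta/2+o(1)}.
\]
As $k\ge2$, the function $f_z$ is orthogonal to affine functions, so it is admissible.

Fix $z\in\mathcal Z$ and $i$, and write $a=\delta z_i$ and $\beta=\gamma_i-a\be_1$. Because $f_z$ does not involve $x_1$,
\[
r_{f_z}(j\beta)=r_{f_z}(j\gamma_i)=ja/2\qquad(1\le j\le J).
\]
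The first coordinate of $\gamma_i$ is zero. For these $j$, \eqref{eq:series} thus gives
\[
\frac{c_j}{c_j^0}=\frac{\sinh(j\sigma\delta)}{j\sigma\delta}\;e^{-ja\xi/2}\,(1+ja\xi/2)=1+O(j^2\delta^2).
\]
For every $j$, both $c_j$ and $c_j^0$ lie in $[0,e^{2j}]$, since $\|\beta\|_1\le2$ and $\|\gamma_i\|_1=1$. The terms with $j>J$ therefore contribute at most $Ce^{2J}/J!=m^{-2+o(1)}$ to $\varepsilon$. Hence $\varepsilon=O(\delta^2)=o(m^{-1/2})$.

By Lemma~\ref{lem:index}, every adequate protocol uses at least $0.3N-1$ bits for large $m$. Letting $\eta\downarrow0$ and $\tau\downarrow1/(A+1)$ gives the exponent $1-2/(A+1)=\psi(A)$, including when $A=\infty$. This proves (b). \qed

\end{document}
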